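# Lower Bounds for Quadratic Branch and Bound with Arbitrary Hyperplanes, Diagonalizations and Sum-of-Squares Degrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove unconditional lower bounds for branch and bound methods that minimize a concave quadratic function over $[-1,1]^n$ by splitting cells in two along arbitrary hyperplanes of $\mathbb R^n$. On one family of problems, a sufficiently small fixed relative accuracy requires $\frac12 2^{cn/(d\ln d\ln n)}$ leaves with sum-of-squares bounds of degree $d$, products of constraints included. On a second family, a rectangular Lagrangian bound within a factor $\lambda$ of the optimum requires $\frac12 2^{cn/(\lambda\ln n)}$ leaves, even if the objective is diagonalized anew in every cell. On that family the semidefinite bound at the root is within a factor 2, and $3n$ overlapping cells give a factor $O(\log n)$. The proofs rest on a geometric theorem which finds a large cell in every small branching tree.

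**Key words:** Global optimization, quadratic programming, branch and bound, duality gap, sums of squares, half-space depth

## 0. Introduction

This paper studies how much branching is needed to reduce the duality gap of the problem

$$\alpha=\min_{x\in\Omega}\ \phi(x),\qquad \phi(x)=\langle Qx,x\rangle, \tag{1}$$

where $\Omega\subset\mathbb R^n$ is a polytope and $Q$ is symmetric.

Following Falk [11] and Ben-Tal et al. [4], Barrientos and Correa [3] take a cover of the domain and solve one Lagrangian dual for each of its members. For quadratic problems they diagonalize $Q$, as in [20], and generate the cover by bisecting rectangles. They identify the storage of this cover as one of their main costs.

Each step of this scheme can be strengthened. One may look for a better diagonalization and change it from node to node. One may cut along any hyperplane. One may also use semidefinite or sum-of-squares bounds [18]. We ask whether these freedoms can keep the tree small. NP-hardness gives no unconditional answer, and it says nothing about problems that are easy to approximate by other means.

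The known upper bounds of Vavasis [24] and Del Pia [9], which also use diagonalization and subdivision, are exponential in the number of negative eigenvalues. Lower bounds for norm maximization are known when the feasible set is given by an oracle [6]. Semidefinite lower bounds for parity constraints appear in [13, 17, 21], but they do not treat branching along arbitrary hyperplanes.

The closest work on general branching concerns integer programs with linear programming bounds. Dadush and Tiwari [8] and Dey et al. [10] obtain exponential bounds for polytopes with exponentially many facets. Gläser and Pfetsch [12] obtain, for compact formulations, a bound exponential in a small power of the input size. Integer disjunctions discard slabs of the feasible set, so that model and ours are not comparable.

We consider binary trees whose nodes split a cell along a hyperplane in the space of the variables $x$. The hyperplanes may depend on the problem in any way, and no condition is placed on their coefficients or on the depth of the tree. Let $S$ be the number of leaves. For $\Omega=[-1,1]^n$, concave objectives and large $n$, we prove the following, with an absolute constant $c>0$.

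* **Sum-of-squares bounds (Theorem 4.4).** There is a problem with $\alpha\ge-(1-\varepsilon_0)n$, where $\varepsilon_0>0$ is absolute, for which the bound $-n$ is immediate. Raising it by $\varepsilon n$ with certificates of degree $d$ at the leaves requires $\log_2(2S)\ge c\,\varepsilon^4n/(d\ln d\ln n)$. For fixed $\varepsilon$, the tree is thus superpolynomial whenever $d=o(n/\log^3n)$.
* **Diagonalization (Theorem 3.1).** There is a problem whose semidefinite bound at the root is within a factor 2 of $\alpha$, while rectangular bounds within a factor $\lambda$ require $\log_2(2S)\ge cn/(\lambda\ln n)$. This holds with the best diagonalization at every leaf, and the exponent is optimal up to logarithmic factors.
* **Covers and trees (Proposition 3.2).** On the second problem, a cover by $3n$ cells gives rectangular bounds within a factor $O(\log n)$. Every tree that does as well has $2^{\Omega(n/\log^2n)}$ leaves.

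The last result shows where the difficulty lies. The usual argument proves that each discarded cell contains a small part of some set of feasible points. Such an argument also applies to covers, so it cannot give Theorem 3.1. We use instead a Gaussian measure that lives almost entirely outside $\Omega$.

The geometric theorem is proved in the first section, for any compact convex set. In Section 2 we define the bounds and specialize the theorem to the cube. Section 3 treats diagonalization, and Section 4 treats sums of squares.

## 1. A Large Cell in Every Tree

We write $|\cdot|$ for the Euclidean norm and $\mathbb B$ for its closed unit ball. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

A *branching tree* is a finite rooted binary tree in which each inner node carries an affine function $h$ on $\mathbb R^n$. The two edges leaving that node carry the inequalities $h\ge0$ and $h\le0$. The *cell* $R_w$ of a node $w$ is the polyhedron defined by the inequalities on the path from the root to $w$. For a tree with $S$ leaves we put

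$$L=\log_2(2S)\,\ln(2n+2). \tag{2}$$

In this section $\Omega$ is any compact convex set containing $0$. Fix $t>0$ and let $\mu$ be the centered Gaussian measure with covariance $9t^2I$. For a closed convex set $Z$, define the *depth* (Tukey [23])

$$d_Z(x)=\inf\{\mu(Z\cap H):\ H\text{ is an open half-space containing }x\}.$$

By a limiting argument, $d_Z(x)\le\mu(Z\cap H)$ also for closed half-spaces $H\ni x$. By separation, $d_Z(x)>0$ implies $x\in Z$. Moreover,

$$d_{Z'}(x)\ge d_Z(x)-\mu(Z\setminus Z')\qquad\text{if }Z'\subset Z. \tag{3}$$

The first lemma replaces a cell by a set that is contained in it *within $\Omega$*, but may be much larger outside. We weight subtrees by their sizes, as in the Prover–Delayer games of [5], and use Helly's theorem as in the centerpoint theorem [19].

**LEMMA 1.1.** *Every branching tree has a leaf cell $R$ for which there are an affine subspace $A$ of codimension at most $\log_2S$, a closed convex set $Z$ and a point $\bar x\in\Omega\cap A$ such that*

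$$\Omega\cap A\cap Z\subset R,\qquad d_Z(\bar x)\ge e^{-L}.$$

*Proof.* Let $S_w$ be the number of leaves of the subtree rooted at $w$. We descend the tree and maintain $A$, $Z$, a point $\bar x\in\Omega\cap A$ and an integer $k$ such that

$$\Omega\cap A\cap Z\subset R_w,\quad \operatorname{codim}A\le k,\quad S_w\le2^{-k}S,\quad d_Z(\bar x)\ge\frac{S_w}{2S}(n+1)^{-k}. \tag{4}$$

At the root, take $A=Z=\mathbb R^n$, $\bar x=0$ and $k=0$.

Let $w$ have children $w_1,w_2$ with $S_{w_2}\le S_{w_1}$. We may suppose that the edge to $w_2$ carries $h\ge0$. Put

$$K=\Omega\cap A\cap\{h\ge0\},\qquad \theta=\frac{S_{w_2}}{2S}(n+1)^{-k-1}.$$

Suppose first that some $x'\in K$ has $d_Z(x')\ge\theta$. We move to $w_2$ and keep $Z$. We replace $\bar x$ by $x'$, $A$ by $A\cap\{h=h(x')\}$, and $k$ by $k+1$. Since $h\ge0$ on the new subspace and $S_{w_2}\le S_w/2$, the conditions (4) hold.

Otherwise, every point of $K$ lies in an open half-space $H$ with $\mu(Z\cap H)<\theta$. The corresponding compact convex sets $K\setminus H$ have empty intersection. By Helly's theorem, at most $n+1$ of these half-spaces cover $K$; none is needed if $K$ is empty. Removing them from $Z$ leaves a closed convex set $Z'$, and $h<0$ on $\Omega\cap A\cap Z'$. By (3),

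$$d_{Z'}(\bar x)\ge\frac{S_w}{2S}(n+1)^{-k}-(n+1)\theta=\frac{S_{w_1}}{2S}(n+1)^{-k}.$$

We move to $w_1$ and replace $Z$ by $Z'$. Again (4) holds.

At a leaf we have $k\le\log_2S$, so $d_Z(\bar x)\ge(2S)^{-1}(n+1)^{-\log_2S}\ge e^{-L}$. □

**LEMMA 1.2.** *If $d_Z(\bar x)\ge e^{-L}$, then $|\bar x|^2\le18t^2L$, and $\bar x+(t\mathbb B\cap F)\subset Z$ for some linear subspace $F$ of codimension at most $L$.*

*Proof.* If $\bar x\ne0$, the half-space $\{x:\langle x,\bar x\rangle\ge|\bar x|^2\}$ has measure at most $\exp(-|\bar x|^2/18t^2)$. This gives the first assertion.

We now construct vectors $a_1,a_2,\dots$ as follows. Let $F_i=\{a_1,\dots,a_{i-1}\}^\perp$, with $F_1=\mathbb R^n$. If $\bar x+(t\mathbb B\cap F_i)\subset Z$, we stop. If not, choose $v_i\in t\mathbb B\cap F_i$ with $\bar x+v_i\notin Z$. Since $\bar x\in Z$, separation gives $a_i$ such that

$$\langle a_i,v_i\rangle=1,\qquad s_i(x):=1-\langle a_i,x-\bar x\rangle\ge0\quad\text{for all }x\in Z.$$

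The distance from $a_i$ to the span of $a_1,\dots,a_{i-1}$ is at least $1/|v_i|\ge1/t$.

Suppose that $r\ge1$ vectors have been constructed. Their Gram determinant is at least $t^{-2r}$. Under $\mu$, the vector $(s_1,\dots,s_r)$ therefore has a density bounded by $(3\sqrt{2\pi})^{-r}$. The half-space $H=\{\sum_is_i\le r\}$ contains $\bar x$. On $Z\cap H$, the vector $(s_1,\dots,s_r)$ lies in a simplex of volume $r^r/r!\le e^r$. Hence

$$e^{-L}\le\mu(Z\cap H)\le\Big(\frac{e}{3\sqrt{2\pi}}\Big)^r\le e^{-r}.$$

Thus the construction stops after at most $L$ vectors. □

The main result of this section follows.

**THEOREM 1.3.** *Let $\Omega\subset\mathbb R^n$ be compact and convex with $0\in\Omega$, and let $t>0$. Every branching tree has a leaf cell $R$ such that*

$$\Omega\cap\big(\bar x+(t\mathbb B\cap E)\big)\subset R \tag{5}$$

*for some $\bar x\in\Omega$ with $|\bar x|^2\le18t^2L$ and some linear subspace $E$ of codimension at most $2L$.*

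*Proof.* Apply the two lemmas and take $E=F\cap(A-\bar x)$. Its codimension is at most $L+\log_2S\le2L$. □

**REMARK.** The radius $t$ may be much larger than the inradius of $\Omega$, and we shall use it in that range. The center $\bar x$ is feasible nevertheless.

## 2. Branch and Bound Methods on the Cube

From now on $\Omega=[-1,1]^n$. We consider the following class of methods.

**The Branching.** Any branching tree is allowed. This includes the bisection of rectangles, simplices and cones [14]. A cutting plane or a range reduction counts as one branching, provided that the part removed can be discarded by the bound in use.

**The Bounding.** Let $D=R\cap\Omega$, where $R$ is a cell. An affine function is *valid* if it is nonnegative on $D$. We use two kinds of bounds, both equal to $+\infty$ when $D$ is empty.

The *rectangular bound* is

$$\rho(D)=\sup_{R',\,g}\ \min_{x\in R'}\ \{\phi(x)-g(x)\}. \tag{6}$$

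Here $g$ is valid, and $R'\supset D$ is a rectangle in any system of coordinates in which $\phi$ is separable. This is the Lagrangian bound of [3], with the best diagonalization and the tightest rectangle supplied at no cost.

For $d\ge2$, the *sum-of-squares bound* $\sigma_d(D)$ is the supremum of the numbers $\gamma$ for which

$$\phi-\gamma=\sum_i p_i^2\,g_{i1}\cdots g_{ir_i}. \tag{7}$$

Here the $p_i$ are polynomials, the $g_{ij}$ are valid, $r_i\ge0$, and each term has degree at most $d$. This bound dominates the bounds of degree $d$ of Lasserre [18] and of the reformulation–linearization technique [22]. Also $\rho\le\sigma_2$, because a univariate quadratic that is nonnegative on an interval has a representation of this form with $d=2$.

Both bounds can only increase when $D$ shrinks. A tree *proves* $\gamma$ if the bound is at least $\gamma$ at every leaf. A method that stops with absolute tolerance $\tau$ has built a tree that proves $\alpha-\tau$.

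We first turn (5) into an affine map close to the identity. The rescaling in the proof is a variant of the leverage score reweighting of Cohen et al. [7].

**LEMMA 2.1.** *Let $t\ge1$ and $0<\delta<1/2$. Suppose that a branching tree satisfies*

$$18t^2L\le\delta^4n. \tag{8}$$

*Then there are a leaf cell $R$, a point $\bar x$ and a matrix $T$ such that*

$$\bar x+T(\Omega\cap t\mathbb B)\subset R\cap\Omega,\qquad|\bar x|\le\delta\sqrt n,\qquad\|T\|\le1,\qquad\|I-T\|_F\le4\delta\sqrt n.$$

*Proof.* Take $R,\bar x,E$ from Theorem 1.3, so that $|\bar x|^2\le\delta^4n$. Let $J=\{j:|\bar x_j|\le\delta\}$. At most $\delta^2n$ indices lie outside $J$.

Write $E\cap\mathbb R^J$ as the kernel in $\mathbb R^J$ of a matrix $M$ with $q\le2L$ independent rows. Put $\beta=\delta^2/t^2$ and minimize

$$\ln\det\big(M\operatorname{diag}(u)^{-1}M^T\big)+\beta\sum_{j\in J}u_j\qquad\text{subject to }u_j\ge1\ (j\in J).$$

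The first term, which is omitted if $q=0$, is at least a constant minus $q\ln\max_ju_j$. The minimum is therefore attained.

At a minimizer, let $W=\operatorname{diag}(u)^{-1/2}$ and let $\Pi$ be the orthogonal projection onto the row space of $MW$. The $j$-th partial derivative is $\beta-\Pi_{jj}/u_j$. Thus $\Pi_{jj}\le\beta u_j$, with equality when $u_j>1$. Since $\operatorname{tr}\Pi=q$, at most $q/\beta\le\delta^2n/9$ indices have $u_j>1$.

Define $T=(1-2\delta)W(I-\Pi)$ on $\mathbb R^J$, and $T=0$ on the other coordinates. Then $\|T\|\le1$, and the range of $T$ lies in $E$. For $x\in\Omega\cap t\mathbb B$ and $j\in J$,

$$|(Tx)_j|\le(1-2\delta)\Big(1+t\sqrt{\Pi_{jj}/u_j}\Big)\le(1-2\delta)(1+\delta)\le1-\delta.$$

Hence $\bar x+Tx\in\Omega$, and (5) gives $\bar x+Tx\in R$.

On $\mathbb R^J$ we have $I-T=2\delta I+(1-2\delta)(I-W+W\Pi)$. Adding the contribution of the other coordinates,

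$$\|I-T\|_F\le\delta\sqrt n+2\delta\sqrt n+\sqrt{q/\beta}+\sqrt q\le4\delta\sqrt n.\qquad\square$$

For such a matrix $T$, the identity $TXT^T-X=(T-I)XT^T+X(T-I)^T$ gives

$$\operatorname{tr}(QTXT^T)\le\operatorname{tr}(QX)+8\delta\|X\|n\qquad\text{if }\|Q\|\le1. \tag{9}$$

The case of degree two already shows how the lemma is used.

**PROPOSITION 2.2.** *Let $\|Q\|\le1$, let $X$ be positive semidefinite with unit diagonal, and let $0<\delta<1/2$. If $18\|X\|L\le\delta^4n$, then some leaf has*

$$\sigma_2(D)\le\operatorname{tr}(QX)+9\delta\|X\|n.$$

*Proof.* Apply Lemma 2.1 with $t^2=\|X\|$, and note that $X^{1/2}\mathbb B\subset\Omega\cap t\mathbb B$. If $g$ is valid at the resulting leaf, then $g(\bar x+Tx)=b+\langle a,x\rangle$ with $b\ge|X^{1/2}a|$.

Let $x$ be a random vector with mean $0$ and covariance $X$. One such function has nonnegative expectation. By the Cauchy–Schwarz inequality, so does a product of two. Evaluating (7) at $\bar x+Tx$ and taking expectations gives $\gamma\le\phi(\bar x)+\operatorname{tr}(QTXT^T)$. Now use (9) and $\phi(\bar x)\le\delta^2n$. □

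**REMARK.** Take for $\phi$ the sum of $n/3$ copies of $x_1x_2+x_1x_3+x_2x_3$ on disjoint triples of variables. Then $\alpha=-n/3$. The block diagonal matrix $X$ with off-diagonal entries $-1/2$ in each block has $\|X\|=3/2$ and $\operatorname{tr}(QX)=-n/2$. Thus proving $-0.49n$ with $\sigma_2$ requires $2^{\Omega(n/\log n)}$ leaves, whatever hyperplanes are used.

## 3. The Cost of Diagonalization

We use Kashin's theorem [16]: there is an absolute constant $\kappa\in(0,1]$ such that every $\mathbb R^n$ has a subspace $F$ with $\dim F\ge n/2$ and

$$\|u\|_1\ge\kappa\sqrt n\,|u|\qquad\text{for all }u\in F. \tag{10}$$

Let $P$ be the orthogonal projection onto $F$, and put

$$\delta=\kappa/25,\qquad G=P+\delta^2(I-P),\qquad\phi(x)=-\langle Gx,x\rangle. \tag{11}$$

This function is strictly concave, and the condition number of $G$ is bounded independently of $n$. Matrices whose rank-one decompositions all have large $\ell_1$ norms were studied in [2]. Here we need such a property to survive branching.

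**THEOREM 3.1.** *For the function (11) and $n\ge2$, we have $-n\le\sigma_2(\Omega)\le\alpha\le-n/2$. There is an absolute constant $c>0$ such that, for every $\lambda\ge1$, every branching tree that proves $-\lambda n$ with the bound $\rho$ satisfies*

$$\log_2(2S)\ge\frac{c\,n}{\lambda\ln n}.$$

*Proof.* The identity

$$\phi(x)+n=\langle(I-G)x,x\rangle+\sum_j(1-x_j)(1+x_j)$$

gives $\sigma_2(\Omega)\ge-n$. Averaging $\phi$ over the vertices of $\Omega$ gives $\alpha\le-\operatorname{tr}G\le-n/2$.

Put $t^2=8\lambda/\kappa^2$. It suffices to show that a tree satisfying (8) does not prove $-\lambda n$. Note that (8) implies $t\le\sqrt n$. Take $R,\bar x,T$ from Lemma 2.1, and let $R'$ and $g$ be admissible in (6) at this leaf.

After scaling the coordinates, we can write

$$G=VV^T=\sum_{i=1}^nv_iv_i^T,\qquad R'=\{x:\ l_i\le\langle v_i,x\rangle\le u_i\text{ for all }i\},$$

where the $v_i$ are the columns of $V$. Let $Y$ be a random vertex of $R'$ with mean $\bar x$. Since $g(\bar x)\ge0$ and $\phi(\bar x)\le0$,

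$$\min_{R'}(\phi-g)\le\mathbb E\,\phi(Y)\le-\sum_i\big(\langle v_i,\bar x\rangle-l_i\big)\big(u_i-\langle v_i,\bar x\rangle\big). \tag{12}$$

The two vectors $\pm(t/\sqrt n)\operatorname{sign}(T^Tv_i)$ belong to $\Omega\cap t\mathbb B$. Their images under $x\mapsto\bar x+Tx$ therefore lie in $R'$. Both factors in the $i$-th term of (12) are thus at least $(t/\sqrt n)\|T^Tv_i\|_1$.

For a matrix $U$ with columns $U_i$, put $\nu(U)=(\frac1n\sum_i\|U_i\|_1^2)^{1/2}$. This is a norm, and $\nu(U)\le\|U\|_F$. We have

$$\|V\|\le1,\qquad\|PV\|_F^2=\dim F,\qquad\|(I-P)V\|_F^2\le\delta^2n.$$

Using (10), we obtain

$$\nu(T^TV)\ge\nu(PV)-\|(I-P)V\|_F-\|(I-T^T)V\|_F\ge\Big(\frac{\kappa}{\sqrt2}-5\delta\Big)\sqrt n\ge\frac\kappa2\sqrt n.$$

The right side of (12) is therefore at most $-t^2\kappa^2n/4=-2\lambda n$. Since $R'$ and $g$ were arbitrary, $\rho(R\cap\Omega)\le-2\lambda n$. □

The next result shows that the exponent is nearly optimal, and that the theorem fails for covers.

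**PROPOSITION 3.2.** *Let $\phi$ be given by (11), with $n\ge3$.*

*(i) For any fixed diagonalization and any $\lambda>1$, a tree with cuts parallel to the coordinate hyperplanes and at most $(2n+1)^{1+n/(\lambda-1)}$ leaves proves $-\lambda n$ with $\rho$.*

*(ii) Let $\lambda_0=4(1+\sqrt{8\ln n})^2$. There is a cover of $\mathbb R^n$ by $3n$ polyhedra $R$, each with $\rho(R\cap\Omega)\ge-\lambda_0n$. Every tree that proves $-\lambda_0n$ with $\rho$ has $2^{\Omega(n/\log^2n)}$ leaves.*

*Proof.* Write $\phi=-|y|^2$ with $y=V^Tx$. Then $|y|^2\le n$ on $\Omega$.

(i) Put $h=2\sqrt{\lambda-1}$ and consider the cubes $h(k+[-\frac12,\frac12]^n)$, $k\in\mathbb Z^n$, in the coordinates $y$. On each of them, $\phi$ exceeds its affine interpolant at the vertices by at most $nh^2/4$. Hence $\rho\ge-n-nh^2/4=-\lambda n$.

On the cube with index $k$ we have $|y|^2\ge(\lambda-1)\|k\|_1$. So only the indices with $\|k\|_1\le n/(\lambda-1)$ are needed, and there are at most $(2n+1)^{n/(\lambda-1)}$ of them. Let the tree determine $k_1,k_2,\dots$ in turn. Each proper prefix of such an index produces two further leaves, whose cells miss $\Omega$. The stated count follows.

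(ii) Let $s=\sqrt{8\ln n}$. For a unit vector $z$ and a uniformly random orthogonal matrix $U$, the usual bound for spherical caps gives

$$\Pr\big(\|Uz\|_\infty>s/\sqrt n\big)\le2ne^{-s^2/2}=2n^{-3}.$$

The unit sphere has an $n^{-1/2}$-net with at most $(3\sqrt n)^n$ points, and $(3\sqrt n\cdot2n^{-3})^n<1$. Hence there are orthogonal matrices $U_1,\dots,U_n$ such that every unit vector $z$ satisfies $\|U_kz\|_\infty\le(s+1)/\sqrt n$ for some $k$.

The $n$ rectangles $\{\|U_ky\|_\infty\le2(s+1)\}$ therefore cover $2\Omega$. The function $\phi$ is separable in the coordinates $U_ky$, and $\phi\ge-\lambda_0n$ on each rectangle. We add the $2n$ half-spaces $\{\pm x_j\ge2\}$, which miss $\Omega$. The assertion about trees is Theorem 3.1. □

## 4. Sum-of-Squares Bounds

Our second family comes from parity equations

$$\xi^C=b_C,\qquad\xi\in\{-1,1\}^N, \tag{13}$$

where $\xi^C=\prod_{j\in C}\xi_j$, each set $C$ has four elements, and $b_C=\pm1$. For a set $\Gamma$ of equations, let $V(\Gamma)$ be the set of variables that occur in it. We begin with a standard random construction.

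**LEMMA 4.1.** *There are absolute constants $K\ge1$ and $\eta>0$ such that, for all large $n$, some system (13) with $m\ge n/2$ equations and $N=n-m$ variables has the following properties.*

*(a) Each variable occurs in at most $K$ equations.*

*(b) Each $\xi$ violates at least $m/4$ equations.*

*(c) $|V(\Gamma)|\ge\frac{11}4|\Gamma|$ whenever $|\Gamma|\le\eta n$.*

*Proof.* Let $N_0=\lfloor n/101\rfloor$, and draw $100N_0$ independent uniform equations in $N_0$ variables. By Hoeffding's inequality, every $\xi$ violates at least $40N_0$ of them, except with probability at most $2^{N_0}e^{-2N_0}$.

For $r\le N_0/3$, the probability that some $r$ equations lie within $v=\lfloor11r/4\rfloor$ variables is at most

$$\binom{100N_0}{r}\binom{N_0}{v}\Big(\frac v{N_0}\Big)^{4r}\le\big(c_1(r/N_0)^{1/4}\big)^r,$$

with $c_1$ absolute. For small $\eta$, the sum over $1\le r\le\eta n$ is less than $1/4$.

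On average, an equation shares a variable with at most $1600$ others. Delete those that share a variable with at least $K=160000$ others. By Markov's inequality, the expected number deleted is at most $N_0$. With probability at least $1/2$, at most $2N_0$ are deleted. Some outcome therefore satisfies all three requirements. Finally, add unused variables to reach $N=n-m$. □

Fix such a system. For $C=\{i,j,k,l\}$, put

$$\ell_C(\xi)=\tfrac12(\xi_i+\xi_j+\xi_k-b_C\xi_l).$$

At a point of $\{-1,1\}^N$, we have $\ell_C=\pm1$ if the equation holds, and $\ell_C\in\{0,\pm2\}$ otherwise. With one further variable $z_C$ for each equation, let $x=(\xi,z)\in\mathbb R^n$ and define

$$\phi(x)=\frac1{2K}\sum_C\big(z_C-\ell_C(\xi)\big)^2-|x|^2. \tag{14}$$

By (a), $\sum_C\ell_C(\xi)^2\le K|\xi|^2$. It follows that $-I\preceq Q\preceq0$, so the minimum is attained at a vertex. By (b),

$$\alpha\ge-(1-\varepsilon_0)n,\qquad\varepsilon_0=1/(16K). \tag{15}$$

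Writing $n-|x|^2=\sum_j(1-x_j)(1+x_j)$ shows that $\sigma_2(\Omega)\ge-n$.

We next recall the functional of Grigoriev [13] and Schoenebeck [21]. Polynomials in $\xi$ are now regarded as functions on $\{-1,1\}^N$. Let $\oplus$ denote symmetric difference, and put $\partial\Gamma=\bigoplus_{C\in\Gamma}C$.

If $v$ variables occur $s$ times in total, each at least once, then at least $2v-s$ of them occur exactly once. Hence (c) gives

$$|\partial\Gamma|\ge\tfrac32|\Gamma|\qquad\text{if }|\Gamma|\le\eta n. \tag{16}$$

Define a linear functional $\mathcal L$ by $\mathcal L(\xi^U)=\prod_{C\in\Gamma}b_C$ if $U=\partial\Gamma$ with $|\Gamma|\le\eta n/2$, and $\mathcal L(\xi^U)=0$ if there is no such $\Gamma$. By (16), $\Gamma$ is unique when it exists. Fix an integer $M$ with $2\le M\le\eta n/24$.

**LEMMA 4.2** ([13, 21]). *We have $\mathcal L(1)=1$, $\mathcal L(\xi)=0$ and $\mathcal L(\xi\xi^T)=I$. Moreover, $\mathcal L((\xi^C-b_C)p)=0$ if $\deg p\le4M$, and $\mathcal L(p^2)\ge0$ if $\deg p\le2M$.*

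*Proof.* By (16), no admissible $\partial\Gamma$ has one or two elements. This gives the first assertion.

Let $|U|,|U'|\le4M$ and $\mathcal L(\xi^U)\ne0$. We claim that

$$\mathcal L(\xi^U\xi^{U'})=\mathcal L(\xi^U)\,\mathcal L(\xi^{U'}). \tag{17}$$

Indeed, $U=\partial\Gamma$ with $|\Gamma|\le4M$. If one of $U'$ and $U\oplus U'$ equals an admissible $\partial\Gamma'$, then $|\Gamma'|\le8M$. The other then equals $\partial(\Gamma\oplus\Gamma')$, which is admissible because $12M\le\eta n/2$. The signs multiply. In the remaining case both sides of (17) vanish.

Taking $U=C$ gives the second assertion. For sets with at most $2M$ elements, write $U\sim U'$ if $\mathcal L(\xi^U\xi^{U'})\ne0$. By (17), this is an equivalence relation, and the matrix with entries $\mathcal L(\xi^U\xi^{U'})$ is block diagonal with one block for each class. Each block has the form $ss^T$ for a vector $s$ of signs. The matrix is thus positive semidefinite. □

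Put $\|p\|_{\mathcal L}=\mathcal L(p^2)^{1/2}$. Branching inequalities may involve all the variables. To handle them we need the following estimate, in which the dimension does not appear.

**LEMMA 4.3.** *If $a\in\mathbb R^N$ and $\deg p\le M$, then*

$$\|\langle a,\xi\rangle p\|_{\mathcal L}\le4\sqrt{M+1}\,|a|\,\|p\|_{\mathcal L}.$$

*Proof.* The *weight* of an equivalence class is the least size of its members. Members of that size are called *minimal*. For a class $k$ of weight at most $M+1$, let $Y_k$ be the union of its minimal members. We first show that

$$|Y_k|\le4(M+1). \tag{18}$$

Fix a minimal member $U$. Let $\Gamma^*$ be a largest set of at most $\eta n$ equations with $|V(\Gamma^*)\setminus U|\le2|\Gamma^*|$. By (c), $|\Gamma^*|\le\frac43|U|$. Therefore $Y=U\cup V(\Gamma^*)$ has at most $4|U|$ elements.

Any minimal member has the form $U\oplus\partial\Gamma$ with $|\Gamma|\le2|U|$. Suppose that $\Gamma'=\Gamma\setminus\Gamma^*$ is nonempty. Since $|\Gamma^*\cup\Gamma'|\le\eta n$, the choice of $\Gamma^*$ gives $|V(\Gamma')\setminus Y|>2|\Gamma'|$. Let $s$ be the number of occurrences in $\Gamma'$ of variables from $Y$. The number of variables outside $Y$ that occur exactly once in $\Gamma'$ is at least

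$$2|V(\Gamma')\setminus Y|-(4|\Gamma'|-s)>s.$$

Now $U''=U\oplus\partial(\Gamma\cap\Gamma^*)$ is a subset of $Y$. Passing from $U''$ to $U''\oplus\partial\Gamma'$ removes at most $s$ elements and adds more than $s$. Thus $|U''|<|U\oplus\partial\Gamma|=|U|$, although $U''\sim U$. This contradiction shows that $\Gamma\subset\Gamma^*$. Hence $Y_k\subset Y$, which proves (18).

For a class $k$ of weight at most $M$, with minimal member $U$, let $k\oplus j$ be the class of $U\oplus\{j\}$. For fixed $j$, this map is well defined and injective. All sets $\partial\Gamma$ have even size, so the weights of $k$ and $k\oplus j$ have opposite parity. Take a minimal member of the lighter class. Its symmetric difference with $\{j\}$ is a minimal member of the heavier class and contains $j$. Therefore

$$j\in Y_k\cup Y_{k\oplus j}.$$

Choose one minimal monomial in each class. By the proof of Lemma 4.2, these form an orthonormal basis modulo polynomials of seminorm zero. Multiplication by $\xi_j$ preserves the seminorm. It sends the basis vector of $k$ to that of $k\oplus j$, up to sign.

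Let $\deg q\le M+1$, and let $p_k,q_k$ be the coordinates of $p,q$. Then

$$|\mathcal L(q\langle a,\xi\rangle p)|\le\sum_{k,j}|a_j|\,|p_k|\,|q_{k\oplus j}|.$$

By the Cauchy–Schwarz inequality and (18), the terms with $j\in Y_k$ contribute at most

$$\Big(\sum_k|Y_k|\,p_k^2\Big)^{1/2}\Big(\sum_{k,j}a_j^2q_{k\oplus j}^2\Big)^{1/2}\le2\sqrt{M+1}\,|a|\,\|p\|_{\mathcal L}\|q\|_{\mathcal L}.$$

The terms with $j\in Y_{k\oplus j}$ satisfy the same bound, with the roles of $p$ and $q$ exchanged. Taking $q=\langle a,\xi\rangle p$ completes the proof. □

We can now prove the lower bound for all degrees at once.

**THEOREM 4.4.** *There is an absolute constant $c>0$ with the following property. Let $n$ be large and let $\phi$ be the concave function (14), for which $\sigma_2(\Omega)\ge-n$ and $\alpha\ge-(1-\varepsilon_0)n$. For every $d\ge2$ and $0<\varepsilon\le1$, every branching tree that proves $-(1-\varepsilon)n$ with the bound $\sigma_d$ satisfies*

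$$\log_2(2S)\ge\frac{c\,\varepsilon^4\,n}{d\,\ln d\,\ln n}. \tag{19}$$

*Proof.* Put

$$k=\lceil\log_2(32d)\rceil,\qquad M=3dk,\qquad t=8\sqrt{(M+1)(K+1)},\qquad\delta=\frac{\varepsilon}{16(K+1)}.$$

If $M>\eta n/24$, then (19) holds for small $c$, because its left side is at least 1. We may thus use Lemmas 4.2 and 4.3. Since $t^2=O(d\ln d)$, it suffices to show that a tree satisfying (8) does not prove $-(1-\varepsilon)n$.

Take $R,\bar x,T$ from Lemma 2.1. Define the matrix $P$ by $P\xi=(\xi,(\ell_C(\xi))_C)$, so that $\|P\|^2\le K+1$. Consider a certificate (7) at the leaf $R$ and evaluate it at $\bar x+TP\xi$. We shall show that $\mathcal L$ is nonnegative on each term.

*Valid functions.* If $g$ is valid, then $x\mapsto g(\bar x+Tx)$ is nonnegative on $\Omega\cap t\mathbb B$. The support function of this set at $a$ is

$$\min\{\|a'\|_1+t|a''|:\ a=a'+a''\}.$$

Hence $g(\bar x+Tx)$ is a nonnegative combination of the functions $1\pm x_j$ and of functions $1+\langle a,x\rangle$ with $|a|\le1/t$. By expanding products, we may suppose that every factor has one of these two forms.

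*Factors of the first form.* Put $x=P\xi$. We have $\xi_j^2=1$. On $\{-1,1\}^N$ we also have

$$\ell_C^2-1=\tfrac12(\ell_C^2-1)(1-b_C\xi^C).$$

By Lemma 4.2, $\mathcal L((x_j^2-1)q)=0$ for every coordinate $x_j$ and every $q$ of degree at most $2d$. Under $\mathcal L$, we can thus replace each factor $1\pm x_j$ by $\frac12(1\pm x_j)^2$ and absorb it into the square.

*Factors of the second form.* It remains to prove

$$\mathcal L\Big(p^2\prod_{i=1}^r(1+y_i)\Big)\ge0, \tag{20}$$

where $\deg p\le d$, $r\le d$ and $y_i=\langle a_i,P\xi\rangle$ with $|a_i|\le1/t$. Lemma 4.3 and the choice of $t$ give $\|y_iq\|_{\mathcal L}\le\frac12\|q\|_{\mathcal L}$ for $\deg q\le M$.

Let $s(y)$ be the Taylor polynomial of $\sqrt{1+y}$ of degree $k-1$, and let $e(y)=1+y-s(y)^2$. The absolute values of the nonconstant coefficients of $s$ sum to at most 1. The polynomial $e$ has only terms of degrees $k$ to $2k-2$, and the absolute values of its coefficients sum to at most 4. Therefore, if $\deg q\le M-2k$,

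$$\|s(y_i)q\|_{\mathcal L}\ge\tfrac12\|q\|_{\mathcal L},\qquad\|e(y_i)q\|_{\mathcal L}\le4\cdot2^{-k}\|q\|_{\mathcal L}. \tag{21}$$

For $J\subset\{1,\dots,r\}$, put $q_J=p\prod_{i\notin J}s(y_i)$. Since $d+2dk\le M$, we may apply (21) to one factor after another. With the Cauchy–Schwarz inequality, this gives

$$\Big|\mathcal L\Big(q_J^2\prod_{i\in J}e(y_i)\Big)\Big|\le(4\cdot2^{-k})^{|J|}\|q_J\|_{\mathcal L}^2\le(16\cdot2^{-k})^{|J|}\|q_\emptyset\|_{\mathcal L}^2.$$

Write $1+y_i=s(y_i)^2+e(y_i)$ in (20) and expand. The term $J=\emptyset$ equals $\|q_\emptyset\|_{\mathcal L}^2$, and $16\cdot2^{-k}\le1/(2d)$. The left side of (20) is thus at least

$$\Big(2-\Big(1+\frac1{2d}\Big)^d\Big)\|q_\emptyset\|_{\mathcal L}^2\ge0.$$

*The value.* Applying $\mathcal L$ to the certificate now gives

$$\gamma\le\phi(\bar x)+\operatorname{tr}(QTXT^T),\qquad X=PP^T.$$

The squares $(z_C-\ell_C(\xi))^2$ in (14) vanish on the range of $P$, and every row of $P$ is a unit vector. Hence $\operatorname{tr}(QX)=-n$. Since $\phi(\bar x)\le0$, inequality (9) yields

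$$\sigma_d(R\cap\Omega)\le-n+8\delta(K+1)n=-(1-\varepsilon/2)n.$$

The tree therefore does not prove $-(1-\varepsilon)n$. □

**REMARK.** By (15), a method that stops with tolerance $\varepsilon_0n/2$ is subject to (19) with $\varepsilon=\varepsilon_0/2$. For fixed $d$, the exponent is then optimal up to the factor $\ln n$. Indeed, on a rectangle $\prod_j[l_j,u_j]$ the function $\phi-\sum_j(x_j-l_j)(u_j-x_j)$ is convex. A uniform grid with $\lceil\varepsilon^{-1/2}\rceil^n$ cells therefore proves $\alpha-\varepsilon n$ with $\sigma_2$.

## 5. Concluding Remarks

In the worst case, the growth of the stored cover cannot be prevented by a better choice of hyperplanes or diagonalizations, or by sum-of-squares bounds of degree $o(n/\log^3n)$. The existence of a small cover with a given duality gap also does not imply the existence of a small tree with that gap.

Our results concern binary splits in the space of the original variables, with both closed sides retained. They do not cover disjunctions that discard points by integrality or complementarity, or branching on auxiliary nonlinear variables. Two further questions remain open.

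(1) Can the factor $\ln n$ be removed from Theorems 3.1 and 4.4? It enters only through Helly's theorem.

(2) Does Theorem 1.3 extend to all convex partitions of $\Omega$, including those produced by radial subdivision of simplices? Proposition 3.2 shows that it does not extend to convex covers.
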